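\documentclass[journal,a4paper,oneside,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{df}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\cc}{\boldsymbol{c}}
\newcommand{\uu}{\boldsymbol{u}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\xx}{\boldsymbol{x}}
\newcommand{\yy}{\boldsymbol{y}}
\newcommand{\zz}{\boldsymbol{z}}
\newcommand{\zero}{\boldsymbol{0}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\Error}{\mathrm{Error}}
\newcommand{\im}{\mathrm{Im}}
\newcommand{\Er}{E_{\mathrm{r}}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\fin}{\hfill$\blacksquare$}

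\allowdisplaybreaks

\title{Hash Property and Converse Theorems\\ for the Random Coding Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how far the hash property can be weakened in the
fixed-rate universal source coding theorem of Muramatsu and Miyake.
Their error bound contains the random coding bound multiplied by a
collision factor $\alpha$. We prove that, for every binary matrix with
fewer rows than columns and every source-independent decoder, some
memoryless source attains this product up to a polynomial factor. Here
$\alpha$ is that of the column permutations of the matrix. Hence binary
matrices attain the random coding exponent universally if and only if
their column permutations have the hash property with subexponential
$\alpha$. The same holds over any finite field when the columns are
randomly scaled, and it can fail without scaling. We also prove a converse
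for arbitrary codes on symmetric channels under maximum-likelihood
decoding. In particular, binary codes that attain the random coding
exponent on all erasure channels, on all binary symmetric channels, or on
all Gaussian channels attain it on every binary-input symmetric memoryless
channel.
\end{abstract}

\section{Introduction}

The hash property \cite{HASH} is an upper bound on the collision
probabilities of an ensemble of functions. Muramatsu and Miyake \cite{MM}
use it to construct fixed-rate universal codes. When distinct sequences
collide with probability at most $\alpha2^{-nR}$, where $\alpha\geq1$, the
proof of \cite[Theorem 1]{MM} shows that the minimum-entropy decoder has
average error probability at most
\begin{equation}
 n^{O(1)}\,\alpha\,2^{-nF_X(R)}
 \label{eq:MM}
\end{equation}
for every memoryless source $X$. Here $F_X(R)$ is the random coding
exponent. Thus $\alpha=2^{o(n)}$ is enough to attain this exponent
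\cite[Remark 1]{MM}.

However, (\ref{eq:MM}) rests on a union bound, which overcounts when many
sequences share one codeword. One might therefore expect that a matrix can
have exponentially too many collisions and still attain $F_X(R)$ for every
source. Our purpose is to show that no binary matrix can do so.

We prove one converse for source coding and one for channel coding.
Theorem~\ref{thm:source} states that the factor $\alpha$ in (\ref{eq:MM})
is exact, up to $n^{O(1)}$, for each individual binary matrix, its worst
source, and any source-independent decoder. Over larger fields the
same is true after random scaling of the columns, and
Theorem~\ref{thm:ternary} shows that scaling cannot be omitted.
Theorem~\ref{thm:channel} treats channel codes that need not be linear.
Take any family of symmetric channels whose Bhattacharyya parameters cover
$(0,1)$. The largest amount by which a code falls short of the random
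coding exponent on this family is given by a formula in its distance
distribution, and so does not depend on the family. Both proofs show that
when the union bound overcounts at one noise level, the surplus appears as
actual errors at a lower noise level.

The achievability of $F_X(R)$ is proved in \cite{CSI82} for linear maps
and in \cite{K07} for universal hash functions. That a nearly binomial
spectrum is sufficient for the random coding exponent is proved in
\cite{P94} and \cite{SF99}, and our $\alpha$ is essentially the
Shulman--Feder factor of \cite{SF99}. The link between permuted codes and
almost universal hashing is developed in \cite{TH13}; see also \cite{YH}.
Lower bounds on the error probability in terms of the spectrum are given
for a fixed channel in \cite{L99}\cite{CM04}\cite{BM05}\cite{B06}. They
match the union bound only in a restricted range. For example,
\cite[Theorem 6]{BM05} has a second term for clustered codewords, which
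does not improve with the number of codewords. Its proof descends to
smaller distances when clustering occurs, and this is the closest
precedent that we know for our descent in the noise level.

Performance on the erasure channel is transferred to other channels in
\cite{S20}\cite{HSS21}\cite{KH26}. At the level of capacity such a
transfer has an unavoidable loss: by \cite[Theorem 2]{Sharp26}, there are
binary linear codes of rate $r$ that achieve the erasure capacity and fail
on every symmetric channel with Bhattacharyya parameter at least $1-r$.
Corollary~\ref{cor:channel} shows that there is no loss at the level of
the random coding exponent. To our knowledge, neither this equivalence nor
the necessity of the spectrum condition has been proved before.

\section{Definitions and Notations}

Let $\X\equiv\mathrm{GF}(q)$ and $n\geq2$. The base of $\log$ is $2$.
Constants implied by $O(\cdot)$ depend only on $q$. We write
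$|t|^+\equiv\max\{t,0\}$, $\chi_{\T}$ for the indicator function of a set
$\T$, $*$ for convolution on $\X^n$, and $\one$ for the all-one vector.

Entropy and divergence are denoted by $H$ and $D$. The empirical entropy
$H(\xx)$ is the entropy of the type of $\xx$. All sources are stationary
and memoryless. For a source $X$ with distribution $\mu_X$, let
\[
 F_X(R)\equiv\min_{\nu}\left[D(\nu\|\mu_X)+|R-H(\nu)|^+\right],
 \qquad
 \sigma(\mu_X)\equiv\sum_{x}\sqrt{\mu_X(x)},
\]
where $\nu$ ranges over all distributions on $\X$. We have $F_X(R)=0$ when
$H(X)\geq R$. With $Q\equiv\sqrt{\mu_X}/\sigma(\mu_X)$ we have
$D(\nu\|\mu_X)-H(\nu)=2D(\nu\|Q)-2\log\sigma(\mu_X)$, and so
\begin{equation}
 2^{-nF_X(R)}\leq2^{-nR}\sigma(\mu_X)^{2n}.
 \label{eq:line}
\end{equation}

Let $\cS_j$ and $\B_j$ be the Hamming sphere and ball of radius $j$ around
$\zero$, and let
\[
 s_j\equiv|\cS_j|=\binom nj(q-1)^j,\qquad
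 b_j\equiv|\B_j|,\qquad
 w_0\equiv\lfloor(1-1/q)n\rfloor.
\]
For $t\in[0,1]$, let $Q_t$ be the distribution on $\X$ with $Q_t(x)=t/q$
for every $x\neq0$. It is the mixture of the point mass at $0$ and the
uniform distribution, with weights $1-t$ and $t$.

\section{Weak Hash Property}

An {\em ensemble} $(\A,p_A)$ is a probability distribution on $l\times n$
matrices over $\X$. We always assume $1\leq l<n$, and the rate is
$R\equiv(l/n)\log q$. The following is the hash property of \cite{MM} in
the form of \cite[Remark 1]{MM}, where $\beta=0$ and $\alpha$ is
subexponential.

\begin{df}
 A sequence of ensembles has the {\em weak hash property} if all members
 of $\A$ have the same image $\im\A$, $q^l/|\im\A|=2^{o(n)}$, and there is
 $\alpha(n)=2^{o(n)}$ such that
 \begin{equation}
  \sum_{\uu\in\T,\,\uu'\in\T'}p_A(\{A:A\uu=A\uu'\})
  \leq|\T\cap\T'|+\frac{|\T||\T'|\alpha(n)}{|\im\A|}
  \label{eq:hash}
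 \end{equation}
 for all $\T,\T'\subset\X^n$.\fin
\end{df}

For an ensemble and $1\leq w\leq n$, we define
\[
 \alpha_w\equiv\frac{q^l}{s_w}\sum_{\vv\in\cS_w}p_A(\{A:A\vv=\zero\}),
 \qquad
 \alpha(\A)\equiv\max\{1,\alpha_1,\ldots,\alpha_n\}.
\]
An ensemble is {\em scale-invariant} if multiplying any column by a
non-zero constant leaves its distribution unchanged. When $q=2$, every
ensemble is scale-invariant, including one that consists of a single
matrix. If the columns of a scale-invariant ensemble are permuted
uniformly at random, then each $\vv\in\cS_w$ lies in the kernel with
probability exactly $\alpha_wq^{-l}$.

\noindent{\bf Example 1:}
The ensemble of all matrices and the ensemble of sparse matrices in
\cite[Example 2]{MM} are scale-invariant.\fin

\noindent{\bf Example 2:}
Fix a matrix $A$. Let $\Delta$ be a uniformly random non-singular diagonal
matrix and $\Pi$ an independent uniformly random permutation matrix. We
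call the distribution of $A\Delta\Pi$ the {\em orbit} of $A$. The
ensembles $A$, $A\Delta$ and $A\Delta\Pi$ have the same $\alpha_w$, and we
write $\alpha(A)$ for their common value of $\alpha(\A)$. When $q=2$,
$\Delta$ is the identity.\fin

\begin{lem}
 \label{lem:orbit}
 The orbits of matrices $A_n$ have the weak hash property if and only if
 $\alpha(A_n)=2^{o(n)}$.
\end{lem}
\begin{IEEEproof}
 Taking $\T=\{\vv\}$ and $\T'=\{\zero\}$ in (\ref{eq:hash}) gives
 $\alpha_w\leq\alpha(n)q^l/|\im\A|=2^{o(n)}$. Conversely, all members of
 an orbit have the same image, and (\ref{eq:hash}) holds with
 $\alpha(n)=\alpha(A_n)$. Counting the kernel gives
 $q^n/|\im\A|\leq1+\alpha(A_n)q^{n-l}$, so that
 $q^l/|\im\A|\leq1+\alpha(A_n)$.
\end{IEEEproof}

\section{Fixed-rate Lossless Universal Source Coding}

The encoder maps $\xx$ to $A\xx$. A {\em universal decoder} is any family
of functions $g_A:\X^l\to\X^n$, which may depend on $A$ but not on the
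source. The error probability is
\[
 \Error_X(A)\equiv\mu_X^n(\{\xx:g_A(A\xx)\neq\xx\}).
\]
The minimum-entropy decoder maps $\cc$ to a solution of $A\xx=\cc$ with
the smallest $H(\xx)$. We measure an ensemble and a decoder by
\[
 K\equiv\sup_X\ 2^{nF_X(R)}\,\EE_A[\Error_X(A)],
\]
which is the smallest factor that makes the random coding bound valid for
all sources. Sources with $H(X)\geq R$ contribute at most $1$ to the
supremum. The uniform source shows that $K\geq1/2$.

\begin{thm}
 \label{thm:source}
 There is $c>0$, depending only on $q$, such that every ensemble of
 matrices and every universal decoder satisfy
 \begin{equation}
  \alpha_w\leq n^cK\qquad\text{for}\ 1\leq w\leq w_0.
  \label{eq:light}
 \end{equation}
 If the ensemble is scale-invariant, and in particular if it is a single
 binary matrix, then every universal decoder satisfies
 \begin{equation}
  K\geq n^{-c}\alpha(\A),
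  \label{eq:converse}
 \end{equation}
 while the minimum-entropy decoder satisfies
 \begin{equation}
  K\leq(n+1)^{2q}\alpha(\A).
  \label{eq:direct}
 \end{equation}
 \fin
\end{thm}

Inequality (\ref{eq:direct}) is the bound of \cite{MM}. The new assertions
are (\ref{eq:light}) and (\ref{eq:converse}). They give the following
characterization, in which no uniformity over sources is assumed.

\begin{cor}
 \label{cor:source}
 Let $A_n$ be matrices whose rates tend to $R$. The following are
 equivalent.
 \begin{enumerate}
  \item Some universal decoders satisfy
   \[
    \liminf_{n\to\infty}-\frac1n\log\EE_{\Delta}[\Error_X(A_n\Delta)]
    \geq F_X(R)
   \]
   for every source with $H(X)<R$.
  \item The minimum-entropy decoder satisfies the same condition.
  \item The orbits of $A_n$ have the weak hash property.
 \end{enumerate}
 When $q=2$, the first two conditions concern the matrices $A_n$
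 themselves.\fin
\end{cor}

For an unscaled matrix over a larger field, (\ref{eq:light}) need not
extend to all weights.

\begin{thm}
 \label{thm:ternary}
 Let $q=3$. There are $\varepsilon>0$ and matrices $A_n$, for all large
 even $n$, such that $\alpha(A_n)\geq2^{\varepsilon n}$, although the
 single matrix $A_n$ with the minimum-entropy decoder has
 $K\leq n^{O(1)}$.\fin
\end{thm}

\begin{rem}
 Linearity is not needed in \cite{MM}, but it is needed for the converse.
 Let $q=2$ and fix $R<1$. Number the $2^l-1$ sequences of smallest
 empirical entropy, and map all others to the remaining value. This code
 has $K\leq(n+1)^4$ by Lemma~\ref{lem:types}. Yet for large $n$, two
 sequences of weight $\lfloor n/2\rfloor$ collide under every permutation
 of the coordinates.\fin
\end{rem}

\begin{rem}
 The source that realizes (\ref{eq:converse}) depends on the code, and can
 be taken to be $Q_t$ or its translate by $1$, for some $t$. We do not
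 claim that $F_X(R)$ is the best exponent for a given source. It can be
 exceeded by expurgation \cite{CSI82}.\fin
\end{rem}

\section{Fixed-rate Channel Coding}

In this section a code is any set
$\C=\{\xx_1,\ldots,\xx_M\}\subset\X^n$ with $M\geq2$, and its rate is
$r\equiv(\log M)/n$. Let $d(m,m')$ be the Hamming distance between $\xx_m$
and $\xx_{m'}$, and let
\[
 \alpha_w(\C)\equiv\frac{q^n}{M^2s_w}|\{(m,m'):d(m,m')=w\}|,
 \qquad
 \alpha^{\circ}(\C)\equiv\max_{1\leq w\leq w_0}\alpha_w(\C).
\]
For the kernel of a matrix of full rank, $\alpha_w(\C)$ agrees with
$\alpha_w$.

A memoryless channel is given by densities $W(y|a)$, $a\in\X$, with
respect to a $\sigma$-finite measure $dy$. Let $\Error_W(\C)$ be the
average error probability under maximum-likelihood decoding. The random
coding exponent for the uniform input \cite{G68} is
\[
 \Er(r,W)\equiv\max_{0\leq\rho\leq1}[E_0(\rho)-\rho r],
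 \qquad
 E_0(\rho)\equiv-\log\int
 \Big[\frac1q\sum_aW(y|a)^{\frac1{1+\rho}}\Big]^{1+\rho}dy.
\]
We call $W$ {\em symmetric} if, for every permutation $\pi$ of $\X$, there
is a measure-preserving bijection $f$ of the outputs with
$W(f(y)|\pi(a))=W(y|a)$. Its Bhattacharyya parameter
$Z\equiv\int\sqrt{W(y|a)W(y|a')}\,dy$ is then the same for all $a\neq a'$.
A family of symmetric channels is {\em complete} if it has a member with
parameter $Z$ for every $Z\in(0,1)$. The $q$-ary symmetric channels form a
complete family. So do the erasure channels and, for $q=2$, the
binary-input Gaussian channels.

\begin{thm}
 \label{thm:channel}
 There are $c>0$, depending only on $q$, and finite sets
 $\Z_\theta\subset(0,1)$, depending only on $q$ and
 $\theta\in(0,1/10]$, such that the following holds for every code $\C$ of
 length $n\geq q$. If $\theta^2n\geq c\log n$, then there is
 $Z\in\Z_\theta$ such that
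 \begin{equation}
  \Error_W(\C)\geq\alpha^{\circ}(\C)\,
  2^{-n[\Er(r,W)+c\theta\log(1/\theta)]}
  \label{eq:ch-converse}
 \end{equation}
 for every symmetric channel $W$ with parameter $Z$. On the other hand,
 every symmetric channel satisfies
 \begin{equation}
  \Error_W(\C)\leq[\alpha^{\circ}(\C)+2n+2]\,2^{-n\Er(r,W)}.
  \label{eq:ch-direct}
 \end{equation}
 \fin
\end{thm}

Inequality (\ref{eq:ch-direct}) is the bound of \cite{SF99}, modified so
that distances above $w_0$ play no role. The new assertion is
(\ref{eq:ch-converse}). With the smallest admissible $\theta$, its extra
factor is $2^{-O(\sqrt n\log^{3/2}n)}$.

\begin{cor}
 \label{cor:channel}
 For codes $\C_n$ of rates $r_n$ and any complete family $\W$,
 \[
  \sup_{W\in\W}
  \Big|\limsup_{n\to\infty}\Big[\Er(r_n,W)+\frac1n\log\Error_W(\C_n)\Big]
  \Big|^+
  =\Big|\limsup_{n\to\infty}\frac1n\log\alpha^{\circ}(\C_n)\Big|^+.
 \]
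 In particular, codes that attain the random coding exponent on every
 member of one complete family attain it on every symmetric channel.\fin
\end{cor}

Indeed, (\ref{eq:ch-direct}) bounds the left side by the right side. For
the other direction, fix $\theta$ and choose one member of $\W$ for each
$Z\in\Z_\theta$. Along a subsequence realizing the upper limit on the
right, one of these finitely many channels satisfies
(\ref{eq:ch-converse}) infinitely often. Then let $\theta\to0$.

\section{Proof of Theorems}

The standard facts that we use are collected in the Appendix.

\subsection{Proof of Theorem \ref{thm:source}}

We first show that a large ball is dominated by a mixture of translates of
a small ball, with only polynomial waste.

\begin{lem}
 \label{lem:dominate}
 For $0\leq j\leq k\leq n$, there is a distribution $\nu$ on $\X^n$ such
 that
 \[
  \chi_{\B_k}\leq(n+1)^2\frac{b_k}{b_j}\,\chi_{\B_j}*\nu.
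 \]
\end{lem}
\begin{IEEEproof}
 If $k>w_0$, let $\nu$ be uniform. Then $\chi_{\B_j}*\nu=b_j/q^n$, and
 $b_k\geq q^n/(n+1)$ by Lemma~\ref{lem:spheres}.

 Let $k\leq w_0$ and $j<i\leq k$. Take $\xx$ uniformly from $\cS_j$, and
 $\zz$ independently from $Q_t^n$. Given $\xx$, the weight of $\xx+\zz$ is
 a sum of $n$ independent indicators with mean $(1-t)j+t(1-1/q)n$. Choose
 $t=t_i$ so that this mean is $i$. By Lemma~\ref{lem:mode},
 $\xx+\zz\in\cS_i$ with probability at least $1/(n+1)$. The distribution
 of $\xx+\zz$ is invariant under permuting and scaling coordinates, so it
 is constant on $\cS_i$. Hence
 $\chi_{\cS_i}\leq(n+1)(s_i/s_j)\chi_{\cS_j}*Q_{t_i}^n$, and
 \[
  \chi_{\B_k}\leq\chi_{\B_j}
  +\sum_{i=j+1}^k(n+1)\frac{s_i}{s_j}\,\chi_{\B_j}*Q_{t_i}^n.
 \]
 The coefficients on the right sum to at most
 $(n+1)b_k/s_j\leq(n+1)^2b_k/b_j$. Normalizing them gives $\nu$.
\end{IEEEproof}

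Let $\T_j\equiv\B_j\cup(\B_j+\one)$. For a fixed matrix $A$, define
\[
 m_j(\cc)\equiv|\{\xx\in\T_j:A\xx=\cc\}|,\qquad
 e_j\equiv\sum_{\cc}|m_j(\cc)-1|^+,\qquad
 P_j\equiv\sum_{\cc}m_j(\cc)[m_j(\cc)-1].
\]
Every decoder fails on at least $e_j$ elements of $\T_j$, and $P_j$ is the
number of ordered pairs of distinct elements of $\T_j$ that collide.
Although $P_k$ can be exponentially larger than $e_k$, it is controlled by
the errors at all radii up to $k$.

\begin{lem}
 \label{lem:pairs}
 For every matrix $A$ and $0\leq k\leq n$,
 \[
  \frac{P_k}{b_k^2}\leq20qn(n+1)^4\sum_{j=0}^k\frac{e_j}{b_j^2}.
 \]
\end{lem}
\begin{IEEEproof}
 Let $\tau_j\equiv2(n+1)^2b_k/b_j$ for $0\leq j\leq k$.
 Lemma~\ref{lem:dominate} and its translate by $\one$ give
 $\chi_{\T_k}\leq\tau_j\,\chi_{\T_j}*\nu$. We sum this over the solutions
 of $A\xx=\cc$. Since $A$ is linear,
 \[
  m_k(\cc)\leq\tau_j\sum_{\zz}\nu(\zz)\,m_j(\cc-A\zz).
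 \]
 The convexity of $|\cdot|^+$ now gives
 \begin{equation}
  \sum_{\cc}|m_k(\cc)-\tau_j|^+
  \leq\tau_j\sum_{\zz}\nu(\zz)\sum_{\cc}|m_j(\cc-A\zz)-1|^+
  =\tau_je_j.
  \label{eq:tail}
 \end{equation}

 We have $\tau_j\leq\tau_{j-1}\leq qn\tau_j$ by Lemma~\ref{lem:spheres},
 and every value $m=m_k(\cc)$ is at most $2b_k\leq\tau_0$. If
 $m\leq2\tau_k$, then $m(m-1)\leq2\tau_k|m-1|^+$. Otherwise
 $2\tau_j<m\leq2\tau_{j-1}$ for some $1\leq j\leq k$. In that case
 $m\leq2qn\tau_j$ and $m\leq2(m-\tau_j)$, so that
 $m^2\leq4qn\tau_j(m-\tau_j)$. Summing over $\cc$ and using
 (\ref{eq:tail}), we obtain
 \[
  P_k\leq2\tau_ke_k+4qn\sum_{j=1}^k\tau_j^2e_j
  \leq5qn\sum_{j=0}^k\tau_j^2e_j,
 \]
 which is the assertion.
\end{IEEEproof}

First, we evaluate $\EE_A[e_j]$. By (\ref{eq:line}), every source
satisfies
\begin{equation}
 \EE_A[\Error_X(A)]\leq Kq^{-l}\sigma(\mu_X)^{2n}.
 \label{eq:hyp}
\end{equation}
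This is the only property of $K$ that is used to bound $\alpha_w$.

For each $j$ there is $Q=Q_t$ such that
\[
 Q^n(\xx)\geq\frac1{(n+1)b_j}\qquad\text{for all}\ \xx\in\B_j.
\]
For $j>w_0$ we take $t=1$ and use Lemma~\ref{lem:spheres}. For
$j\leq w_0$ we take $t(1-1/q)=j/n$. Then $Q^n(\cS_j)\geq1/(n+1)$ by
Lemma~\ref{lem:mode}, and $Q^n(\xx)$ is a non-increasing function of the
weight of $\xx$.

Let $\mu_X$ be proportional to $Q^2$, so that
$\mu_X^n(\xx)=Q^n(\xx)^2\sigma(\mu_X)^{2n}$. By (\ref{eq:hyp}), the
expected number of elements of $\B_j$ on which the decoder fails is at
most $Kq^{-l}(n+1)^2b_j^2$. The source $X+1$ gives the same bound for
$\B_j+\one$. Since the decoder is the same for both sources,
$\EE_A[e_j]\leq2Kq^{-l}(n+1)^2b_j^2$. Lemma~\ref{lem:pairs} then gives
\begin{equation}
 \EE_A[P_k]\leq40qn(n+1)^7Kq^{-l}b_k^2\qquad\text{for all}\ k.
 \label{eq:P-upper}
\end{equation}

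Next, we bound $\EE_A[P_k]$ from below. Fix $w\geq1$. Let $a\equiv0$ if
$w\leq w_0$, and $a\equiv1$ otherwise. For independent $U,U'$ with
distribution $Q_t$, consider the probability that $U\neq U'+a$. It is
continuous in $t$, equals $a$ at $t=0$, and equals $1-1/q$ at $t=1$.
Choose $t$ so that it equals $w/n$.

Round each number $nQ_t(u)Q_t(u')$ up or down so that the cells with
$u\neq u'+a$ still sum to $w$ and the others still sum to $n-w$. This is
possible because both sums are integers. We obtain a joint type whose
entropy is $2H(Q_t)-O((\log n)/n)$. Every pair $(\uu,\uu')$ of this type
lies in $\B_k\times\B_k$, where
\[
 k\equiv\min\{n,\lfloor t(1-1/q)n\rfloor+q^2\}.
\]
By Lemma~\ref{lem:spheres}, $b_k\leq(qn)^{q^2}2^{nH(Q_t)}$. Hence, by
Lemma~\ref{lem:types}, the set
\[
 \mathcal{G}\equiv
 \{(\xx,\xx')\in\B_k\times(\B_k+a\one):\xx-\xx'\in\cS_w\}
\]
has at least $n^{-O(1)}b_k^2$ elements.

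Take $(\xx,\xx')$ uniformly from $\mathcal{G}$. If $a=0$, then
$\mathcal{G}$ is invariant under permuting and scaling coordinates. So
$\xx-\xx'$ is uniform on $\cS_w$, and $A\xx=A\xx'$ has probability
$\alpha_wq^{-l}$ for any ensemble. If $a=1$, then $\mathcal{G}$ is still
invariant under permutations, and the support of $\xx-\xx'$ is a uniformly
random set of size $w$. The same probability is then obtained for a
scale-invariant ensemble. In both cases,
\[
 \EE_A[P_k]\geq n^{-O(1)}\alpha_wq^{-l}b_k^2.
\]
Comparison with (\ref{eq:P-upper}) gives $\alpha_w\leq n^{O(1)}K$. This
proves (\ref{eq:light}) and, since $K\geq1/2$, also (\ref{eq:converse}).

Finally, we recall the argument of \cite{MM} for (\ref{eq:direct}). Count
ties as errors. Then permuting the columns does not change the error
probability, so we may assume that distinct sequences collide with
probability at most $\alpha(\A)2^{-nR}$. By Lemma~\ref{lem:types}, a
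sequence of type $\nu$ is decoded incorrectly with probability at most
\[
 \min\{1,\alpha(\A)(n+1)^q2^{-n[R-H(\nu)]}\}
 \leq\alpha(\A)(n+1)^q2^{-n|R-H(\nu)|^+}.
\]
We multiply by $2^{-nD(\nu\|\mu_X)}$ and sum over the types.\fin

\subsection{Proof of Corollary \ref{cor:source}}

Condition 3) implies 2) by Lemma~\ref{lem:orbit}, (\ref{eq:direct}), and
the continuity of $F_X$ in $R$. Clearly 2) implies 1).

Assume 1). By (\ref{eq:line}), each fixed source satisfies (\ref{eq:hyp})
with $2^{o(n)}$ in place of $K$. This includes sources with $H(X)\geq R$,
for which $F_X(R)=0$. Fix $\delta>0$. There is a finite set of
distributions such that every $\mu$ has a member $\mu'$ with
\[
 \mu\leq2^{\delta}\mu',\qquad\sigma(\mu')\leq2^{\delta}\sigma(\mu).
\]
To obtain it, mix $\mu$ with a small multiple of the uniform distribution
and round to a fine grid. The decoder does not depend on the source, so
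its error probability under $\mu$ is at most $2^{\delta n}$ times that
under $\mu'$. For large $n$, (\ref{eq:hyp}) therefore holds for all
sources with $2^{4\delta n}$ in place of $K$. The proof of
Theorem~\ref{thm:source} gives $\alpha(A_n)\leq n^{O(1)}2^{4\delta n}$.
Since $\delta$ is arbitrary, 3) follows from Lemma~\ref{lem:orbit}.\fin

\subsection{Proof of Theorem \ref{thm:ternary}}

Let $\delta$ be the minimum of $2\max\{H(U),H(U')\}-H(U,U')$ over all
pairs of ternary random variables such that $U-U'$ is uniform on
$\{1,2\}$. This expression is non-negative. It vanishes only if $U$ and
$U'$ are independent and have equal entropies. Their supports would then
be disjoint, so one of them would be constant, and hence both would be.
This is impossible, and so $\delta>0$.

Choose $l$ so that $R$ converges to a point strictly between $1$ and
$\min\{1+\delta,\log3\}$. Let $\vv$ consist of $n/2$ ones and $n/2$ twos,
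and let $A$ be uniform among the matrices with $A\vv=\zero$. Each such
matrix has $\alpha_n\geq3^l/2^n=2^{n[R-1]}$. Every vector other than
$\zero$ and $\pm\vv$ lies in the kernel with probability $2^{-nR}$.

Fix a type $\nu$. By Lemma~\ref{lem:types}, differences other than
$\pm\vv$ cause errors on an expected fraction at most
$n^{O(1)}2^{-n[R-H(\nu)]}$ of the sequences of type $\nu$. Suppose instead
that $\xx$ has type $\nu$ and $H(\xx')\leq H(\xx)$ for
$\xx'=\xx\pm\vv$. The joint type $(U,U')$ of $(\xx,\xx')$ satisfies
$H(U,U')\leq2H(\nu)-\delta$. For a given sign and joint type, the number
of such $\xx$ is at most
\[
 2^{nH(U|U-U')}=2^{n[H(U,U')-1]}\leq2^{n[2H(\nu)-R]}.
\]
These sequences also form a fraction at most $n^{O(1)}2^{-n[R-H(\nu)]}$ of
the type class.

There are polynomially many types. By Markov's inequality, one matrix $A$
has an error fraction at most $n^{O(1)}2^{-n|R-H(\nu)|^+}$ in every type
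$\nu$. Summing over the types gives $K\leq n^{O(1)}$.\fin

\subsection{Proof of Theorem \ref{thm:channel}}

We parametrize $Z\in(0,1)$ by
\[
 \lambda\equiv1+(q-1)Z,\qquad
 \omega\equiv\frac{(q-1)Z}{\lambda}\in(0,1-1/q),\qquad
 \kappa\equiv\frac{q^n}{M^2\lambda^n},
\]
and define the normalized union bound
\begin{equation}
 \phi(\omega)\equiv\sum_{w=1}^n\alpha_w(\C)\binom nw\omega^w(1-\omega)^{n-w}
 =\kappa\sum_{m\neq m'}Z^{d(m,m')}.
 \label{eq:phi}
\end{equation}
Let $\phi_0(\omega)$ be the part of this sum with distances at most
$4\theta n$. Let $\Omega$ be the set of numbers
$(1-1/q)(1-\theta)^j$, $j\geq1$, that are at least $\theta$. Let
$\Z_\theta$ be the corresponding set of values of $Z$. The smallest
element $\omega_{\min}$ of $\Omega$ is less than $2\theta$.

First, we choose the channel parameter. Let $\omega$ maximize
$\phi(\omega)\omega^{-\theta n}$ over $\Omega$, and put
$\omega'\equiv(1-\theta)\omega$. This choice depends only on $\C$ and
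$\theta$. We claim that
\begin{align}
 \phi(\omega)&\geq
 \frac{\theta^{\theta n}(1-2\theta)^n}{n+1}\,\alpha^{\circ}(\C),
 \label{eq:large}\\
 \phi(\omega')&\leq
 e^{-\theta^2n}\phi(\omega)+e^{3\theta^2n}\phi_0(\omega).
 \label{eq:drop}
\end{align}
For $1\leq w\leq w_0$, let $\tilde\omega$ be the largest element of
$\Omega$ not exceeding $w/n$, or $\omega_{\min}$ if there is none. Then
either $(1-\theta)w/n\leq\tilde\omega\leq w/n$ or
$w/n<\tilde\omega<2\theta$. Comparing with the parameter $w/n$ and using
Lemma~\ref{lem:mode}, we have in both cases
\[
 \binom nw\tilde\omega^w(1-\tilde\omega)^{n-w}
 \geq\frac{(1-2\theta)^n}{n+1}.
\]
Since $\phi(\omega)\geq\theta^{\theta n}\phi(\tilde\omega)$, we obtain
(\ref{eq:large}).

If $\omega'\in\Omega$, maximality gives
$\phi(\omega')\leq(1-\theta)^{\theta n}\phi(\omega)$, which implies
(\ref{eq:drop}). Otherwise $\omega=\omega_{\min}<2\theta$. Replacing
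$\omega$ by $\omega'$ then multiplies the term $w$ of (\ref{eq:phi}) by
\[
 (1-\theta)^w\Big[1+\frac{\theta\omega}{1-\omega}\Big]^{n-w}
 \leq e^{-\theta w+3\theta^2n},
\]
and (\ref{eq:drop}) follows again.

Next, let $W$ be any symmetric channel with the chosen parameter $Z$. Put
$W_m(\yy)\equiv W^n(\yy|\xx_m)$. For $t>0$, define the list
$\cL\equiv\{m:W_m(\yy)>t\}$ and its size $N=N(\yy,t)$. Then
\[
 M\,\Error_W(\C)=\int\Big[\sum_mW_m-\max_mW_m\Big]d\yy
 =\iint|N-1|^+\,dt\,d\yy.
\]
Let $G\equiv\kappa M\,\Error_W(\C)$. Since $E_0(1)=\log(q/\lambda)$, we
have
\begin{equation}
 G\leq2^{n\Er(r,W)}\Error_W(\C).
 \label{eq:G}
\end{equation}
Let $\gamma\equiv Z^2/(80n)$. Lemma~\ref{lem:two} gives
\begin{equation}
 \gamma\phi(\omega)
 \leq\kappa\sum_{m\neq m'}\int\min\{W_m,W_{m'}\}\,d\yy
 =\kappa\iint N(N-1)\,dt\,d\yy.
 \label{eq:all}
\end{equation}
A list contains at most $2b_{\lfloor4\theta n\rfloor}|N-1|^+$ ordered
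pairs of distinct codewords at distance at most $4\theta n$. The same
argument restricted to these pairs gives
\begin{equation}
 \gamma\phi_0(\omega)\leq2b_{\lfloor4\theta n\rfloor}G.
 \label{eq:near}
\end{equation}

Next, we bound the contribution of long lists by the union bound at the
lower noise level $\omega'$. Let $J\subset\{1,\ldots,n\}$ contain each
coordinate independently with probability $\theta$. Write $\xx_{m,J}$ for
the restriction of $\xx_m$ to $J$. Since
$\omega'/(q-1)=(1-\theta)Z/\lambda$ and
$1-\omega'=(1-\theta+\theta\lambda)/\lambda$, we have
\begin{equation}
 \phi(\omega')=\kappa\,\EE_J\Bigg[
 \sum_{m\neq m':\ \xx_{m,J}=\xx_{m',J}}\lambda^{|J|}Z^{d(m,m')}\Bigg].
 \label{eq:reveal}
\end{equation}
For each $\yy$ with $\max_mW_m(\yy)>0$, define a distribution on $\X^J$ by
\[
 p_{\yy}(\uu)\equiv\prod_{i\in J}
 \frac{\sqrt{W(y_i|u_i)}}{\sum_a\sqrt{W(y_i|a)}}.
\]
We have $\int\sqrt{W(y|u)}\sum_a\sqrt{W(y|a)}\,dy=\lambda$ for every $u$.
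Hence each term of (\ref{eq:reveal}) satisfies
\[
 \lambda^{|J|}Z^{d(m,m')}
 =\int\frac{\sqrt{W_mW_{m'}}}{p_{\yy}(\xx_{m,J})}\,d\yy
 \geq\int\frac{\min\{W_m,W_{m'}\}}{p_{\yy}(\xx_{m,J})}\,d\yy,
\]
where the integrals are over the set on which $W_mW_{m'}>0$. With
$N_{\uu}\equiv|\{m\in\cL:\xx_{m,J}=\uu\}|$, it follows that
\[
 \phi(\omega')\geq\kappa\,\EE_J\Bigg[\iint
 \sum_{\uu:N_{\uu}\geq2}\frac{N_{\uu}(N_{\uu}-1)}{p_{\yy}(\uu)}
 \,dt\,d\yy\Bigg].
\]
Let $L\equiv2q^{2\theta n}$. If $|J|\leq2\theta n$ and $N\geq L$, the
Cauchy--Schwarz inequality bounds the integrand from below by
\[
 \frac12\Bigg[\sum_{\uu:N_{\uu}\geq2}N_{\uu}\Bigg]^2
 \geq\frac12\left[N-q^{|J|}\right]^2\geq\frac{N^2}8.
\]
The event $|J|\leq2\theta n$ has probability at least $1/2$. Therefore
\begin{equation}
 \kappa\iint_{N\geq L}N^2\,dt\,d\yy\leq16\phi(\omega').
 \label{eq:long}
\end{equation}

We now combine these estimates. We have
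\begin{align*}
 \gamma\phi(\omega)
 &\leq LG+16\phi(\omega')\\
 &\leq LG+16e^{-\theta^2n}\phi(\omega)
 +32\gamma^{-1}e^{3\theta^2n}b_{\lfloor4\theta n\rfloor}G.
\end{align*}
The first inequality follows from (\ref{eq:all}), (\ref{eq:long}), and
$N(N-1)\leq L|N-1|^+$ for $N<L$. The second follows from (\ref{eq:drop})
and (\ref{eq:near}).

Since $Z\geq\theta/q$ and $\theta^2n\geq c\log n$, a sufficiently large
$c$ ensures $\gamma\geq1/(80q^2n^2)$ and $16e^{-\theta^2n}\leq\gamma/2$.
So the middle term can be absorbed in the left side. By
Lemma~\ref{lem:spheres}, we obtain
$\phi(\omega)\leq2^{O(n\theta\log(1/\theta))}G$. Together with
(\ref{eq:large}) and (\ref{eq:G}), this proves (\ref{eq:ch-converse}).

Finally, we prove (\ref{eq:ch-direct}) by the randomization of
\cite{SF99}. Permute the coordinates uniformly at random, and apply an
independent uniformly random permutation of $\X$ in each coordinate. This
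does not change the error probability on a symmetric channel. The
transmitted word $\xx$ becomes uniform and independent of the message.
Given $\xx$, a codeword at distance $w$ is uniform among the words at
distance $w$ from $\xx$.

Fix $\rho\in[0,1]$, $\xx$, and the output $\yy$. Let $\Gamma_w$ be the
average of $[W^n(\yy|\xx')/W^n(\yy|\xx)]^{1/(1+\rho)}$ over the words
$\xx'$ at distance $w$ from $\xx$. Let
$\Gamma\equiv\sum_{w=0}^ns_wq^{-n}\Gamma_w$ be the average over all words.
By Markov's inequality, the conditional error probability is at most
\[
 \sum_{w=1}^nM\alpha_w(\C)s_wq^{-n}\,\Gamma_w,
\]
and the coefficients of the $\Gamma_w$ sum to $M-1$. The terms with
$w\leq w_0$ contribute at most $\alpha^{\circ}(\C)M\Gamma$.

The number $\Gamma_w$ is the normalized elementary symmetric polynomial of
degree $w$ in $n$ non-negative numbers, one for each coordinate. So
$\Gamma_w^{1/w}$ is non-increasing by Maclaurin's inequality
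\cite[Theorem 52]{HLP}. If $\Gamma_{w_0}\leq1$, the terms with $w>w_0$
therefore contribute at most $M\Gamma_{w_0}$. If $\Gamma_{w_0}>1$, the
whole conditional error probability is trivially at most
$M\Gamma_{w_0}$. Lemma~\ref{lem:spheres} gives
$\Gamma_{w_0}\leq(2n+2)\Gamma$. Thus the conditional error probability is
at most
\[
 \min\{1,[\alpha^{\circ}(\C)+2n+2]M\Gamma\}
 \leq[\alpha^{\circ}(\C)+2n+2]M^{\rho}\Gamma^{\rho}.
\]
The expectation of $\Gamma^{\rho}$ over $(\xx,\yy)$ is $2^{-nE_0(\rho)}$.
Optimizing $\rho$ gives (\ref{eq:ch-direct}).\fin

\section{Conclusion}

For binary matrices, and for randomly scaled matrices over any finite
field, the weak hash property of the orbit is necessary as well as
sufficient for attaining the random coding exponent universally. In these
cases the factor $\alpha$ in the source coding bound of \cite{MM} is exact
in the worst case, up to a polynomial factor. On symmetric channels, any
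complete family detects the full loss in exponent of any code. We have not
characterized the unscaled universal matrices for $q\geq3$, nor proved a
converse for the channel codes of \cite{MM} with non-uniform input.

\appendix

The following lemmas are used in the proofs above.

\begin{lem}[{\cite{CK}}]
 \label{lem:types}
 Over an alphabet of size $a$ there are at most $(n+1)^a$ types. The
 number of sequences of type $\nu$ lies between $(n+1)^{-a}2^{nH(\nu)}$
 and $2^{nH(\nu)}$, and their total probability under $\mu^n$ is at most
 $2^{-nD(\nu\|\mu)}$. In particular, at most $(n+1)^a2^{nH(\xx)}$
 sequences $\xx'$ satisfy $H(\xx')\leq H(\xx)$. Given $\vv$, at most
 $2^{nH(U|V)}$ sequences $\uu$ have a prescribed joint type $(U,V)$ with
 $\vv$.\fin
\end{lem}

\begin{lem}[{\cite{D64}}]
 \label{lem:mode}
 If a sum of $n$ independent indicators has an integer mean, then the mean
 is a most likely value. It therefore has probability at least
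 $1/(n+1)$.\fin
\end{lem}

\begin{lem}
 \label{lem:spheres}
 We have $b_j\leq(n+1)s_j$ for $j\leq w_0$, $b_j\geq q^n/(n+1)$ for
 $j>w_0$, and $b_j\leq qn\,b_{j-1}$ for $j\geq1$. If $n\geq q$, then
 $s_{w_0}\geq q^n/(2n+2)$. If $j\leq t(1-1/q)n$ with $t\in[0,1]$, then
 $b_j\leq2^{nH(Q_t)}$.
\end{lem}
\begin{IEEEproof}
 We have $s_j/s_{j-1}=(n-j+1)(q-1)/j$. Hence
 $s_0\leq\cdots\leq s_{w_0}$, a largest sphere has radius $w_0$ or
 $w_0+1$, $s_j\leq(q-1)ns_{j-1}$, and $s_{w_0+1}\leq(1+q/n)s_{w_0}$. These
 facts give the first four assertions. The last holds because
 $Q_t^n(\xx)\geq2^{-nH(Q_t)}$ for $\xx\in\B_j$.
\end{IEEEproof}

\begin{lem}
 \label{lem:two}
 Let $W$ be symmetric with parameter $Z>0$. If $\xx,\xx'\in\X^n$ are at
 distance $d$, then
 \[
  \int\min\{W^n(\yy|\xx),W^n(\yy|\xx')\}\,d\yy\geq\frac{Z^2}{80n}Z^d.
 \]
\end{lem}
\begin{IEEEproof}
 For $a\neq a'$, let $\xi\equiv\ln[W(y|a)/W(y|a')]$, where $y$ has density
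 $\sqrt{W(y|a)W(y|a')}/Z$. By the symmetry of $W$, the law of $\xi$ does
 not depend on $(a,a')$ and is symmetric about $0$. The integral equals
 $Z^d\,\EE[e^{-|\xi_1+\cdots+\xi_d|/2}]$, where the $\xi_i$ are
 independent copies of $\xi$.

 We have $\EE[e^{\xi/2}]\leq1/Z$, and so $\EE[e^{|\xi|/2}]\leq2/Z$.
 Jensen's inequality gives $\EE|\xi|\leq2\ln(2/Z)\leq2/Z$ and
 $\EE[e^{-|\xi|/2}]\geq Z/2$.

 The sum of the first $2\lfloor d/2\rfloor$ terms has the law of $S-S'$,
 where $S$ and $S'$ are independent sums of $\lfloor d/2\rfloor$ terms.
 With probability at least $1/2$ we have $|S|\leq2n/Z$. This range is
 covered by at most $5n/Z$ disjoint unit intervals. By the Cauchy--Schwarz
 inequality, $S$ and $S'$ fall in the same interval with probability at
 least $Z/(20n)$. Hence $\EE[e^{-|S-S'|/2}]\geq Z/(40n)$. When $d$ is odd,
 the remaining independent term multiplies this bound by at least $Z/2$.
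\end{IEEEproof}

\end{document}
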